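\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\calS}{\mathcal S}
\newcommand{\calU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Global kinematic attitude tracking: minimum time with two feedback axes and sharp error bounds under axisymmetric rate limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
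We study a follower that tracks a moving target on $SO(3)$, with its angular velocity as input and the relative attitude measured exactly. Wei et al.\ obtained exponential and finite-time tracking from almost all initial attitudes by feedback about three axes. We show that feedback about two axes is enough, provided that the rate about the third copies that of the target. With Carath\'eodory solutions, every initial attitude is allowed. Our finite-time controller is memoryless, accepts any known locally integrable target velocity, exceeds the target's speed by at most a chosen $\eps>0$, and settles by the time $\sqrt3\pi/\eps$. From each initial attitude, its settling time is the least that a causal controller with these constraints can guarantee. We then let the target velocity be unknown and confine both velocities to compact sets symmetric about the third axis, the follower's set being convex. We determine the least asymptotic error that can be guaranteed, except when the support functions of the two sets touch without crossing. For a two-actuator follower with speed limit $k$ and an arbitrary target with speed limit $L<k$, this error is exactly $2\arcsin(L/k)$.
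\end{abstract}

\section{Introduction}

A spacecraft or a camera that follows a moving attitude does so with limited rates, and sometimes with one actuator weakened or lost. It then matters how soon the tracking error can be removed and, if it cannot be removed, how small it can be kept. We answer both questions for the attitude kinematics.

We begin with earlier work on full actuation. The topology of $SO(3)$ rules out global asymptotic stabilization by continuous time-invariant feedback \cite{bhat}. Hybrid controllers avoid this obstruction \cite{mayhew,lee,wang}, and global finite-time and fixed-time designs are given in \cite{gui,zhou}. A recent fixed-time design under attitude constraints is \cite{barman}. These works treat the rigid-body dynamics and correct the error about all three axes. Our starting point is the kinematic result of Wei et al.\ \cite[Theorem 2]{wei}. There the follower adds a geodesic correction to the known, possibly unbounded, velocity of the target. If the initial error is not a half-turn, then half-turns never occur, and the error vanishes exponentially or in finite time, depending on the gain.

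The problem is harder with two inputs. Even local stabilization is impossible by continuous time-invariant feedback \cite{brockett}, or by discontinuous time-invariant feedback with Filippov solutions \cite{ryan}. Liz\'arraga \cite{lizarraga} showed, under mild regularity assumptions, that no continuous feedback stabilizes all feasible trajectories, even if it depends on time. On the positive side, Tsiotras and Luo \cite{tsiotras} gave exponentially convergent tracking laws for the two-input attitude kinematics. The transverse functions of Morin and Samson \cite{morin} track arbitrary references to any positive accuracy, with inputs that grow as the accuracy is tightened. For a target at rest, the time-optimal motions are known \cite{boscain,albertini}, as are robust, nearly time-optimal stabilizers \cite{prieur}. To our knowledge, neither the optimal settling time against a moving target nor the optimal accuracy for given rate limits has been determined.

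This paper makes three contributions. First, we extend the exponential and finite-time tracking of \cite{wei} to every initial attitude, in the sense of Carath\'eodory, while removing all feedback about the third axis. The information, the class of targets and the speed bound of the finite-time law remain those of \cite{wei}. In particular, a follower with two actuators tracks every target that it could itself perform with a speed margin $\eps$ to spare. Second, we prove that our settling time is optimal under these constraints, and that it can be kept when only a bound on the target's speed about the two axes is known. Third, for axisymmetric rate limits and unknown target velocity, we give a closed-form controller and a lower bound on the asymptotic error of all causal controllers. The two match outside a degenerate case.

Section \ref{s:pre} collects facts on $SO(3)$ and on discontinuous systems, and Section \ref{s:prob} states the problem. Minimum time is treated in Section \ref{s:time} and minimum error in Section \ref{s:err}. Section \ref{s:ex} gives examples, and Section \ref{s:con} concludes.

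\textbf{Notations.} We identify $\R^3$ with $\C\times\R$ through $(x_1,x_2,x_3)\mapsto(x_1+ix_2,x_3)$. The \emph{latitude} of a nonzero vector $(x,s)$ is the angle $\lambda\in[-\pi/2,\pi/2]$ with $\tan\lambda=s/|x|$. The matrix of the cross product with $v$ is $\hat v$. For $x,y\in\C$ we put $\ip xy=\re(\bar xy)$, and gradients of real functions on $\C$ are written as complex numbers. The open unit disc is $\D$.

\section{Preliminaries}\label{s:pre}

Every $Q\in SO(3)$ equals $\exp(\theta\hat v)$ with $\|v\|=1$ and $\theta\in[0,\pi]$. The angle $\theta$ is the geodesic distance from $Q$ to $I$. The two unit quaternions, or \emph{lifts}, of $Q$ are $q=\pm(a,b)$, where
\[
a=\cos\tfrac\theta2+iv_3\sin\tfrac\theta2,\qquad b=(v_1+iv_2)\sin\tfrac\theta2 .
\]
From now on $(a,b)$ denotes whichever lift is in use, so that $|\re a|=\cos(\theta/2)$. We write
\[
r=|b|=\sqrt{1-|a|^2},\qquad n=b/r,
\]
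with $n=1$ if $b=0$. The rotations with $b=0$ are those about the third axis.

We also need the sub-Riemannian distance $d(Q)$, the length of a shortest path from $Q$ to $I$ that never turns about the third body axis. It was computed by Boscain and Rossi \cite{boscain}; for the description in the disc see also \cite{albertini}. The next lemma restates their formulas in a convenient form, and we take it as the definition of $d$. Put
\[
\Phi(\kappa,\phi)=e^{-i\kappa\phi}(\cos\phi+i\kappa\sin\phi).
\]

\begin{lemma}\label{l:disc}
The map $\Phi$ is a homeomorphism of $(-1,1)\times(0,\pi]$ onto $\overline\D\setminus\{1\}$ and a diffeomorphism of $(-1,1)\times(0,\pi)$ onto $\D$. For $a=\Phi(\kappa,\phi)$ define
\[
D(a)=2\phi\sqrt{1-\kappa^2},\qquad G(a)=e^{-i\kappa\phi},
\]
and let $D(1)=0$. Then
\begin{enumerate}
\item $D$ is continuous on $\overline\D$, $D(\bar a)=D(a)$, and $\nabla D=-2G/r$ on $\D$;
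\item if $\re\Phi(\kappa,\phi_0)\ge0$, then $\re\Phi(\kappa,\phi)>0$ for $0\le\phi<\phi_0$; moreover, $\re G(a)>0$ if $a\in\D$ and $\re a=0$;
\item the function $d(Q):=D(|\re a|+i\im a)$ satisfies
\begin{equation}\label{e:dbound}
\theta\le d(Q)\le\sqrt{\theta(4\pi-\theta)}\le\sqrt3\,\pi ,
\end{equation}
with equality in the middle if $b=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A computation gives $r=\sqrt{1-\kappa^2}\sin\phi$ and
\begin{equation}\label{e:dPhi}
\begin{aligned}
\partial_\phi\Phi&=-(1-\kappa^2)\sin\phi\;e^{-i\kappa\phi},\\
\partial_\kappa\Phi&=\big(\kappa\phi\sin\phi+i(\sin\phi-\phi\cos\phi)\big)e^{-i\kappa\phi}.
\end{aligned}
\end{equation}
Since $\sin\phi>\phi\cos\phi$ on $(0,\pi)$, $\Phi$ is a local diffeomorphism of the open rectangle into $\D$. It is proper, because $r$ vanishes on the boundary of the rectangle. Hence it is a covering of $\D$, and therefore a diffeomorphism. The side $\phi=\pi$, $|\kappa|<1$, is mapped bijectively onto $\partial\D\setminus\{1\}$ by $\Phi(\kappa,\pi)=e^{i\pi(1-\kappa)}$. The other three sides are mapped to $1$, and $\phi\sqrt{1-\kappa^2}$ vanishes on them. Compactness of the closed rectangle now gives the homeomorphism and the continuity of $D$.

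Conjugating $a$ changes the sign of $\kappa$. By \eqref{e:dPhi}, the inner products of $-2G/r$ with $\partial_\phi\Phi$ and $\partial_\kappa\Phi$ are $2\sqrt{1-\kappa^2}$ and $-2\kappa\phi/\sqrt{1-\kappa^2}$. These are the partial derivatives of $D$, so 1) holds.

If $|\kappa|\le1/2$, then $\cos\kappa\phi>0$ on $(0,\pi)$ and $\re\Phi$ strictly decreases in $\phi$. If $|\kappa|>1/2$, then $\re\Phi$ is smallest at $\phi=\pi/(2|\kappa|)$, where it equals $|\kappa|\sin\phi>0$. This proves 2).

For 3), $x=\re\Phi$ satisfies $|\partial_\phi x|\le\sqrt{1-\kappa^2}\sqrt{1-x^2}$, so $2\arccos x\le D$. By \eqref{e:dPhi} and 1), both $\im a$ and $\im\nabla D$ have the sign of $\kappa$. Thus $D$ increases with $|\im a|$, and $d(Q)\le D(e^{i\theta/2})=\sqrt{\theta(4\pi-\theta)}$.
\end{proof}

The gradient of $D$ is unbounded near $\partial\D$, so we need the following chain rule.

\begin{lemma}\label{l:chain}
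Let $a(t)\in\overline\D$ be absolutely continuous, with $2|\dot a|\le r\mu(t)$ for an integrable $\mu\ge0$. Then $D(a(t))$ is absolutely continuous. Almost everywhere, its derivative is $-2\ip G{\dot a}/r$ where $r>0$, and $0$ where $r=0$.
\end{lemma}

\begin{proof}
For $0<\tau<1$, the derivative of $D(\tau a(t))$ is bounded in modulus by $2|\dot a|/\sqrt{1-\tau^2|a|^2}\le\mu$ and vanishes where $r=0$. Integrate and let $\tau\to1$, using dominated convergence.
\end{proof}

\begin{definition}
A \emph{solution} of a closed loop is a locally absolutely continuous curve that satisfies its differential equation, or inclusion, for almost all $t$ (a Carath\'eodory solution). A \emph{Filippov solution} is a solution of its Filippov regularization \cite{filippov}.
\end{definition}

We use two standard facts.
\begin{itemize}
\item[(F1)] An absolutely continuous function has zero derivative almost everywhere on each of its level sets.
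\item[(F2)] Suppose that, on an open set, the right-hand side of an inclusion is bounded, measurable in time and upper semicontinuous in the state, with nonempty compact convex values. Then solutions exist and can be continued as long as they stay in a compact subset, and a uniform limit of solutions that lies in the open set is a solution \cite{filippov}.
\end{itemize}

\section{Problem formulation}\label{s:prob}

The attitudes of the target and the follower obey
\begin{equation}\label{e:model}
\dot R_r=R_r\hat\omega_r,\qquad\dot R_1=R_1\hat\omega_1 ,
\end{equation}
where $\omega_r=(w,s_r)\in\C\times\R$ is locally integrable and $\omega_1=(u,s_1)$ is the input. The follower measures $Q=R_r^\top R_1$, and the tracking error $\theta$ is the angle of $Q$.

Regard a continuous lift of $Q$ as the quaternion $q=a+b\mathbf i$, with the complex unit $i$ standing for $\mathbf k$. From $2\dot q=q\omega_1-\omega_rq$ and $\mathbf ix=\bar x\mathbf i$ for $x\in\C$, we get
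\begin{equation}\label{e:kin}
\begin{aligned}
2\dot a&=w\bar b-b\bar u+i(s_1-s_r)a,\\
2\dot b&=au-\bar aw-i(s_1+s_r)b .
\end{aligned}
\end{equation}

Our lower bounds apply to the following class.

\begin{definition}
Fix the initial attitudes. A \emph{causal controller} assigns to each target velocity on an interval $[0,t]$ a nonempty set of responses $\omega_1$ on $[0,t]$, such that each response can be continued however the target velocity is continued. A \emph{motion} is a pair $(\omega_r,\omega_1)$ on $[0,\infty)$ obtained by such continuations.
\end{definition}

A causal controller may thus be discontinuous, have unlimited memory and use the current value of $\omega_r$. Every feedback whose solutions exist from all states and for all times is one.

The first problem is to reach and keep $R_1=R_r$ as early as possible subject to
\begin{equation}\label{e:budget}
s_1=s_r,\qquad\|\omega_1\|\le\|\omega_r\|+\eps .
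\end{equation}
The finite-time controller of \cite{wei} obeys the second condition with $\eps=1/\sqrt2$. The first condition forbids feedback about the third axis. It holds automatically if the follower has two actuators and the target is feasible for it, that is, if $s_1=s_r=0$. No further axis can be given up: against a target at rest, a follower that turns about a single body axis is confined to a circle in $SO(3)$.

In the second problem, $\omega_1(t)\in\calU$ and $\omega_r(t)\in\Omega$. Here $\calU$ and $\Omega$ are nonempty compact sets, invariant under rotations about the third axis, and $\calU$ is convex. The target may be faster than the follower in some directions. We seek
\begin{equation}\label{e:value}
\theta^*=\inf_{\text{controllers}}\ \sup_{\text{motions}}\ \limsup_{t\to\infty}\theta(t),
\end{equation}
where the infimum is over causal controllers with values in $\calU$.

\section{Main result: tracking in minimum time}\label{s:time}

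Assume first, as in \cite{wei}, that $\omega_r$ is known. The usual choice $u=w+v$, with a correction $v$, leads to $2\im\dot a=\ip{ib}{2w+v}$ when $s_1=s_r$. A target with $w=-v/2$ then freezes $\im a$; compare \cite{lizarraga}. We therefore replace the feedforward $w$ by its mirror image $n^2\bar w$ in the line through $n$.

Take the lift with $\re a\ge0$, chosen by any fixed rule if $\theta=\pi$. The controller is
\begin{equation}\label{e:law}
s_1=s_r,\quad
u=\begin{cases}
n^2\bar w-\rho\,n\,\overline{G(a)},&b\ne0,\\
|w|+\rho,&b=0,\ Q\ne I,\\
w,&Q=I,
\end{cases}
\end{equation}
where $\rho$ is one of the two gains
\[
\rho_a=\eps\,d(Q),\qquad\rho_f=\eps .
\]
It depends only on the current $Q$ and $\omega_r$. Since $|u|\le|w|+\rho$, it satisfies \eqref{e:budget} for $\rho=\rho_f$. Its singular set is
\[
\calS=\{Q:\theta=\pi\}\cup\{Q\ne I:b=0\}.
\]

\begin{theorem}\label{t:time}
Consider \eqref{e:model} with the controller \eqref{e:law}, any $\eps>0$, any locally integrable $\omega_r$ and any initial attitudes. Let $d_0=d(Q(0))$. Then
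\begin{enumerate}
\item for both gains, a solution exists on $[0,\infty)$, and every solution avoids $\calS$ for all $t>0$;
\item every solution satisfies
\[
d(Q(t))=\begin{cases}d_0e^{-\eps t},&\rho=\rho_a,\\ \max\{d_0-\eps t,0\},&\rho=\rho_f;\end{cases}
\]
hence $\theta(t)\le d_0e^{-\eps t}$ in the first case, and $R_1=R_r$ from the time $d_0/\eps\le\sqrt3\pi/\eps$ on in the second;
\item if $Q(0)\notin\calS$, the solution is unique and is also the only Filippov solution.
\end{enumerate}
The time $d_0/\eps$ is optimal at every target speed:
\begin{enumerate}
\item[4)] let $L\ge0$, $\eta>0$, and let a causal controller obey \eqref{e:budget} against all targets with $|w|\equiv L$ and $s_r\equiv0$. Then it has a motion, with such a target, along which
\[
d(Q(t))\ge d_0-\eps t-\eta\quad\text{for all }t\ge0 .
\]
This holds for $\eps=0$ too, so a speed margin is necessary.
\end{enumerate}
\end{theorem}

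\begin{proof}
We treat nonsingular initial attitudes, singular ones and the lower bound in turn.

\textsf{Part I:} Let $Q(0)\notin\calS$. Call $q$ \emph{regular} if $\re a>0$ and $b\ne0$. On the regular set the closed loop is smooth in $q$ and affine in $\omega_r$. It therefore has unique local solutions, which coincide with the Filippov solutions. Substituting \eqref{e:law} into \eqref{e:kin}, we find $b\bar u=w\bar b-\rho rG$, and hence
\begin{equation}\label{e:decoupled}
2\dot a=\rho\,r\,G(a).
\end{equation}
The target velocity has dropped out. By \eqref{e:dPhi} and Lemma \ref{l:disc}, $\kappa$ is constant, $\phi$ decreases and $\dot D=-\rho$. By Lemma \ref{l:disc}.2), the solution stays in a compact subset of the regular set as long as $D$ is bounded away from zero. So it exists either for all time or until $Q=I$.

From $Q=I$, the constant $Q\equiv I$ is a solution in both senses. There is no other. Indeed, solutions in either sense have $s_1=s_r$ and $|u|\le|w|+\rho$, so Lemma \ref{l:chain} applies. While $\re a>0$, it gives $\dot D=-\rho$ where $r>0$ and $\dot D=0$ where $r=0$. Thus $D$ cannot leave zero. This proves 1)--3) for $Q(0)\notin\calS$.

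\textsf{Part II:} Let $Q(0)\in\calS$, and take a lift with $\re a(0)\ge0$, say $a(0)=\Phi(\kappa_0,\phi_0)$. Choose regular points tending to $q(0)$. The solutions from these points are equicontinuous on bounded intervals, because $|\dot q|\le\|\omega_r\|+\rho/2$. Hence a subsequence converges locally uniformly. By Part I and the continuity of $\Phi^{-1}$, the limit satisfies $a(t)=\Phi(\kappa_0,\phi(t))$ with $0<\phi(t)<\phi_0$ for small $t>0$. It is regular at these times by Lemma \ref{l:disc}. Dominated convergence in the integral equation shows that it is a solution, and Part I continues it to $[0,\infty)$.

Now take any solution and a continuous lift of it. At almost every time with $b=0$ and $Q\ne I$, we have $|a|=1$ and $|u|>|w|$, so $\dot b\ne0$ by \eqref{e:kin}. At almost every time with $\re a=0$ and $b\ne0$, equation \eqref{e:decoupled} holds for one of the two lifts, so $\re\dot a\ne0$ by Lemma \ref{l:disc}.2). By (F1), both sets of times have measure zero. Thus $Q(t_1)\notin\calS$ for arbitrarily small $t_1>0$. Apply Part I from $t_1$ and let $t_1\to0$ to obtain 1) and 2).

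\textsf{Part III:} We first smooth $d$. For $a=x+iy$ and $0<\delta<1$, put
\[
f(a)=D\big((1-\delta)(\sqrt{x^2+\delta^2}-\delta+iy)\big).
\]
The argument of $D$ is a smooth $1$-Lipschitz function of $a$ with modulus at most $(1-\delta)|a|$. Hence $f$ is smooth near $\overline\D$, and $r|\nabla f|\le2$. By uniform continuity of $D$, we can fix $\delta$ so that $|f(a)-d(Q)|\le\eta/3$ everywhere.

Let $g=b\nabla f(a)/2$, so that $|g|\le1$. Along the motions in question, $|u|\le L+\eps$ and $s_1=s_r=0$. Thus \eqref{e:kin} gives
\[
\tfrac{d}{dt}f(a)\ge\ip gw-(L+\eps)|g| ,
\]
and $g$ is Lipschitz in time with a constant $C$ that does not depend on the motion.

Divide $[0,\infty)$ into consecutive intervals of lengths $h/j$, $j=1,2,\dots$. On each interval, let the target hold a constant $w$ with $|w|=L$ and $\ip gw=L|g|$ at the left endpoint. By causality, this defines a motion inductively. On the $j$th interval, $\frac d{dt}f(a)\ge-\eps-2LCh/j$. Therefore
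\[
f(a(t))\ge f(a(0))-\eps t-2LCh^2\textstyle\sum_jj^{-2}.
\]
For small $h$ the last term is below $\eta/3$, and 4) follows.
\end{proof}

The same time can be guaranteed without knowing $w$. Suppose only that $|w(t)|\le L(t)$, where $L$ is known, measurable and locally bounded, and put $k=L+\eps$. Let the follower keep the continuous lift with $\re a(0)\ge0$, which amounts to storing one sign. We use pure pursuit \cite{isaacs} in the sub-Riemannian distance:
\begin{equation}\label{e:pursuit}
\begin{cases}
u=-k\,n\,\overline{G(a)},&b\ne0,\\
u=k,&b=0,\ a\ne1,\\
|u|\le k,&a=1 .
\end{cases}
\end{equation}
The last line is the usual sliding-mode convention at zero error.

\begin{corollary}\label{c:pursuit}
Consider \eqref{e:model} with $s_1=s_r$ and \eqref{e:pursuit}. From any initial attitudes a solution exists on $[0,\infty)$, and every solution has $R_1=R_r$ for $t\ge d_0/\eps$. For constant $L$, no causal controller with $s_1=s_r$ and $|u|\le k$ guarantees an earlier time, even if it knows $w$.
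\end{corollary}

\begin{proof}
As in Part II above, the times with $b=0$ and $a\ne1$ have measure zero. Where $b\ne0$, we have $2\dot a=r(kG+w\bar n)$, so $\dot D\le-k+|w|\le-\eps$. Lemma \ref{l:chain} gives the settling time, and Theorem \ref{t:time}.4) gives its optimality.

It remains to prove existence. Where $b\ne0$, solutions exist locally and satisfy
\[
2\dot r=\ip n{au-\bar aw}\ge-k\cos\phi-L=\eps-k(1+\cos\phi).
\]
On bounded time intervals this gives $\dot r\ge\eps/4$ near every point with $b=0$ and $a\ne1$, since $\phi=\pi$ at such points. So $b$ can vanish only at $a=1$, where we continue with $u=w$. From a point with $b=0$ and $a\ne1$, take a limit of solutions as in Part II. The limit has $r(t)\ge\eps t/4$ for small $t$, and is therefore a solution.
\end{proof}

\begin{remark}
With feedback about three axes, the controller of \cite{wei} settles at $\theta(0)/\eps$. By Theorem \ref{t:time}, the exact price of giving up one axis is that $\theta(0)$ becomes $d_0$, and the worst case grows by the factor $\sqrt3$. Our statement on Filippov solutions excludes initial errors about the third axis as well as half-turns. Some exclusion arbitrarily near $I$ is unavoidable for a stabilizing memoryless law with two feedback axes \cite{ryan}. The closest two-input result is the exponential tracking of \cite{tsiotras}. Theorem \ref{t:time} adds exact tracking in the optimal time, from all initial attitudes and with an arbitrarily small speed margin.
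\end{remark}

\section{Main result: tracking with minimum error}\label{s:err}

We turn to the second problem, and use no measurement of $\omega_r$. Define the \emph{margin} at latitude $\lambda$ by
\[
m(\lambda)=\max_{\omega\in\calU}p\cdot\omega-\max_{\omega\in\Omega}p\cdot\omega ,
\]
where $p$ is a unit vector of latitude $\lambda$. By symmetry, the choice of $p$ does not matter. The function $m$ is continuous.

Fix $\ell\in(0,\pi/2]$, and put $c=\sin\ell$ and $P=(c-a)(1-ca)$. With a continuous lift of $Q$, the controller is
\begin{equation}\label{e:aim}
\omega_1\in\argmax_{\omega\in\calU}\,p_1\cdot\omega,\qquad p_1=-(n\bar P,\ c\,r\im a).
\end{equation}
This is extremal aiming in the sense of \cite{krasovskii}. It is designed to steer $a$ to the point $c$, where $\theta=\pi-2\ell$.

\begin{theorem}\label{t:err}
Consider \eqref{e:model} with $\calU$ and $\Omega$ as in Section \ref{s:prob}, measurable $\omega_r$ with values in $\Omega$, and any initial attitudes.
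\begin{enumerate}
\item Let $\ell<\pi/2$ and $m>0$ on $(-\ell,\ell)$. Then solutions under \eqref{e:aim} exist on $[0,\infty)$, and $\theta(t)\to\pi-2\ell$ uniformly over initial attitudes, targets and solutions.
\item Let $\ell\le\pi/2$, $\eps>0$ and $m(\lambda)\ge\eps\cos\lambda$ on $(-\ell,\ell)$. Then solutions under \eqref{e:aim} exist on $[0,\infty)$, and all of them have $\theta(t)=\pi-2\ell$ for $t\ge2\pi/\eps$. For $\ell=\pi/2$, this is exact tracking.
\item Let $m(\lambda)<0$ for some $\lambda$. Then every causal controller with values in $\calU$ has a motion along which
\[
\limsup_{t\to\infty}\theta(t)\ge\pi-2|\lambda| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Parts I and II prove convergence and existence in 1) and 2). Part III proves 3).

\textsf{Part I:} Take a solution and an interval on which $a\ne c$. There $P\ne0$, and the functions
\[
z=\frac r{|a-c|},\qquad\psi=\arctan z\in[0,\pi/2)
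\]
are locally absolutely continuous. If $b=0$, then $p_1$ has latitude zero, so $m(0)>0$ gives $|u|>|w|$ and $\dot b\ne0$. By (F1), $b\ne0$ almost everywhere on the interval.

For $b\ne0$, direct computation gives
\[
\nabla z=\frac P{r|a-c|^3},\qquad\ip P{ia}=-c\,r^2\im a .
\]
Put $p_r=-(nP,\ c\,r\im a)$. By \eqref{e:kin},
\[
2\ip P{\dot a}=r\,(p_1\cdot\omega_1-p_r\cdot\omega_r).
\]
The vectors $p_1$ and $p_r$ have the same latitude $\lambda$ and the same norm $|P|/\cos\lambda$. Hence \eqref{e:aim} yields
\begin{equation}\label{e:zdot}
\dot z\ge\frac{|1-ca|}{2|a-c|^2}\,\frac{m(\lambda)}{\cos\lambda}.
\end{equation}
We next bound $\lambda$. From $|\im a|\le|a-c|$ and the identity $|1-ca|^2=|a-c|^2+(1-c^2)r^2$, we get
\[
\tan^2\lambda\le\frac{c^2r^2}{|1-ca|^2}=\frac{c^2z^2}{1+(1-c^2)z^2}.
\]
Equivalently,
\begin{equation}\label{e:lat}
|\sin\lambda|\le c\sin\psi .
\end{equation}
Thus $|\lambda|<\ell$ and $m(\lambda)>0$. Also,
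\[
(1+z^2)|a-c|^2=1+c^2-2c\re a\le2|1-ca| ,
\]
so \eqref{e:zdot} implies
\begin{equation}\label{e:psidot}
\dot\psi\ge\frac{m(\lambda)}{4\cos\lambda}>0 .
\end{equation}

A solution that reaches $a=c$ stays there. Suppose instead that $a(t_0)=c$ and $a\ne c$ on $(t_0,t_1]$. If $c<1$, then $\psi\to\pi/2$ as $t\downarrow t_0$, which contradicts \eqref{e:psidot}. If $c=1$, we are in case 2). The velocities are bounded, so $|1-a|\le C(t-t_0)$, and \eqref{e:zdot} gives $\dot z\ge\eps/(2C(t-t_0))$. This is not integrable at $t_0$, which contradicts $z\ge0$ and $z(t_1)<\infty$.

Fix $\psi_0\in(0,\pi/2)$, and let $\gamma>0$ be the minimum of $m/4$ over $|\sin\lambda|\le c\sin\psi_0$. By \eqref{e:lat} and \eqref{e:psidot},
\begin{equation}\label{e:growth}
\psi(t)\ge\min\{\gamma t,\psi_0\}\quad\text{as long as }a\ne c .
\end{equation}
Since $|a-c|\le\cot\psi$ and $\psi_0$ is arbitrary, $a\to c$ uniformly. In case 2), $\dot\psi\ge\eps/4$, so $a=c$ by the time $2\pi/\eps$.

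\textsf{Part II:} On the open set $b\ne0$ the vector $p_1$ is continuous, so (F2) applies to the closed loop. Since $z$ does not decrease, a solution can leave this set only at $a=c=1$. In that case $m\ge0$ everywhere, so $\Omega\subset\calU$. As $p_1=0$ at $a=c$, we can continue, or start, with $\omega_1=\omega_r$.

If $b(0)=0$ and $a(0)\ne c$, take solutions from points with $b\ne0$ that tend to $q(0)$. A subsequence converges uniformly on a short interval on which $a$ stays away from $c$. By \eqref{e:growth}, the limit has $b\ne0$ for small $t>0$, so it is a solution by (F2).

\textsf{Part III:} We may assume $|\lambda|<\pi/2$. We construct a bounded function that the target can increase steadily while the error is too small. Fix $c_0\in(|\sin\lambda|,1)$, and consider the convex set
\[
K=\{(a,b)\in\C^2:|a|^2+|b|^2\le1,\ \re a\ge c_0\}.
\]
On $K$ we have $|b|<\cos\lambda$. Define
\begin{align*}
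V(a,b)&=H(|b|)-\sin\lambda\,\arg a,\\
H(r)&=\int_0^r\frac{\sqrt{\cos^2\lambda-x^2}}{1-x^2}\,dx .
\end{align*}
Since $H$ is odd and analytic, $V$ is the sum of the convex function $|b|\cos\lambda$ and a $C^2$ function. Hence there is a constant $C$ such that, for all $q,q'\in K$ on the unit sphere,
\begin{equation}\label{e:semi}
V(q')\ge V(q)+\Lambda_q(q'-q)-C|q'-q|^2 ,
\end{equation}
where
\[
\Lambda_q(\alpha,\beta)=H'(r)\ip n\beta-\sin\lambda\,\im(\alpha/a).
\]
This includes $b=0$, where $n=1$ is a subgradient of $|b|$.

Put $\zeta=H'(r)+ir\sin\lambda/|a|^2$. Substituting \eqref{e:kin} gives
\begin{gather*}
2\Lambda_q(\dot q)=\xi_r\cdot\omega_r-\xi_1\cdot\omega_1,\\
\xi_r=(-an\zeta,\ \sin\lambda),\qquad\xi_1=(-\bar an\bar\zeta,\ \sin\lambda).
\end{gather*}
Both are unit vectors of latitude $\lambda$, because
\[
|a\zeta|^2=\frac{\cos^2\lambda-r^2+r^2\sin^2\lambda}{1-r^2}=\cos^2\lambda .
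\]

Let the target sample $Q$ with period $h$. Whenever the sample has a lift $q\in K$, the target holds for one period a maximizer of $\xi_r\cdot\omega$ over $\Omega$. During this period, freezing $q$ in the right-hand side of \eqref{e:kin} causes an error $O(h)$, uniformly over all responses in $\calU$. If the next sample $q'$ also lies in $K$, then \eqref{e:semi} gives
\[
V(q')-V(q)\ge\tfrac h2|m(\lambda)|-C'h^2 ,
\]
with $C'$ independent of $h$ and of the motion. Choose $h$ so small that the right-hand side is positive and that a continuous lift cannot pass from $K$ to $-K$ in one period. Since $V$ is bounded on $K$, after finitely many periods $|\re a|<c_0$, that is, $\theta>2\arccos c_0$.

The target then holds any velocity in $\Omega$ for one time unit, and repeats the procedure with a smaller $c_0$. Letting $c_0\downarrow|\sin\lambda|$ along the repetitions proves 3).
\end{proof}

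Let $\ell_-$ and $\ell_+$ be the infima of $|\lambda|$ over the sets $\{m\le0\}$ and $\{m<0\}$, respectively, with the value $\pi/2$ for an empty set. They differ only if $m$ vanishes nearest to the equator without becoming negative there.

\begin{corollary}\label{c:value}
For all initial attitudes, the value \eqref{e:value} satisfies
\[
\pi-2\ell_+\le\theta^*\le\pi-2\ell_- .
\]
If $\ell_-=\ell_+\in(0,\pi/2)$, then \eqref{e:aim} with $\ell=\ell_-$ attains $\theta^*$. Moreover,
\begin{enumerate}
\item if $\calU=\{(u,0):|u|\le k\}$ and $k>\max_\Omega|w|$, then $\ell_-=\ell_+$ and
\[
\theta^*=\max_{(w,s)\in\Omega}2\arctan\frac{|s|}{k-|w|};
\]
\item if $\calU=k\,\calU_0$, where $\calU_0$ contains a disc $\{(u,0):|u|\le\delta\}$ with $\delta>0$, then $\ell_-=\ell_+$ for all but countably many $k>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{t:err}.3) gives the lower bound. The upper bound is trivial if $\ell_-=0$, and otherwise follows from Theorem \ref{t:err}.1) with $\ell\uparrow\ell_-$. The same item gives attainment.

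In case 1), $m(\lambda)=\min_\Omega\big((k-|w|)\cos\lambda-s\sin\lambda\big)$. Put $\tau=\max_\Omega|s|/(k-|w|)$. For $0\le\lambda<\pi/2$, the smaller of $m(\pm\lambda)$ has the sign of $1-\tau\tan\lambda$. Hence $\ell_\pm=\pi/2-\arctan\tau$.

In case 2), $m(\lambda)$ strictly increases with $k$ for $|\lambda|<\pi/2$, so $\ell_+(k)\le\ell_-(k')$ for $k<k'$. The open intervals $(\ell_-(k),\ell_+(k))$ are thus pairwise disjoint, and only countably many are nonempty.
\end{proof}

\begin{remark}
Holding the error on a circle near the identity, here the circle $a=c$, is the idea behind the transverse functions of \cite{morin}. Corollary \ref{c:value} identifies the smallest such circle that given rate limits allow. When $\ell_-=\ell_+$, it shows that no causal controller of any kind guarantees a smaller asymptotic error, even with knowledge of $\omega_r$. The optimality is in the worst case: for $\ell<\pi/2$, the controller \eqref{e:aim} keeps the error near $\pi-2\ell$ even against a target that could be tracked exactly.
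\end{remark}

\section{Examples}\label{s:ex}

The values below follow from the theorems and involve no simulation.

Take the unbounded reference $\omega_r(t)=t\sin(3t)\,[1,1,1]^\top$ of \cite{wei}, and the controller \eqref{e:law} with $\rho=\eps=1/\sqrt2$. For $Q(0)=\diag(1,-1,-1)$ we have $a=0=\Phi(0,\pi/2)$, so the settling time is $\sqrt2\pi$. For $Q(0)=\diag(-1,-1,1)$ it is $\sqrt6\pi$, the largest possible value. Both initial attitudes are excluded in \cite{wei}.

Next let the target be arbitrary with $\|\omega_r\|\le L$. Let $\calU$ be the solid ellipsoid with semi-axes $k,k,k_3$, where $0\le k_3<L<k$, so that the third actuator is too weak. Then $m(\lambda)=(k^2\cos^2\lambda+k_3^2\sin^2\lambda)^{1/2}-L$, and
\[
\theta^*=2\arcsin\sqrt{\frac{L^2-k_3^2}{k^2-k_3^2}} .
\]
With two actuators, $k_3=0$ and $\theta^*=2\arcsin(L/k)$. A follower twice as fast as the target can guarantee $60^\circ$, and one ten times as fast about $11.5^\circ$. Neither can guarantee less.

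Finally, let the follower be fully actuated with $\|\omega_1\|\le k$, and let the target spin about its third axis at any rate up to $\sigma>k>0$. Then $m(\lambda)=k-\sigma|\sin\lambda|$ and $\theta^*=2\arccos(k/\sigma)$. The follower is the slower body, yet it eventually keeps the error away from a half-turn.

\section{Conclusion}\label{s:con}

At the kinematic level, feedback about two axes and an arbitrarily small speed margin give global finite-time tracking whenever the third rate matches that of the target. The optimal settling time is the sub-Riemannian distance divided by the margin. Under axisymmetric rate limits, the optimal asymptotic error is $\pi-2\ell$, where $\ell$ is the latitude at which the target first becomes faster than the follower, apart from the degenerate case $\ell_-<\ell_+$. The global statements concern Carath\'eodory solutions with exact measurements, and we claim no robustness to measurement noise at the discontinuities. Hybrid implementations in the manner of \cite{prieur}, the degenerate case, rate limits without axial symmetry and torque inputs are left for further work.

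\end{document}
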